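\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{center}
{\LARGE\bf A sharp model-agnostic hypothesis test for two-community structure in sparse networks\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The strength of community structure in a network model can be measured by the largest normalized gap between expected within- and between-community edge densities. We determine how precisely this parameter can be inferred from one network whose edges are independent with arbitrary, uniformly vanishing probabilities. Consider splits into two equal communities, with average degree $d\to\infty$ however slowly. The hypothesis that the parameter is at most $\gamma_0$ can be tested consistently against an excess of $\lambda\sqrt{(1-\gamma_0)/d}$ if $\lambda>1$, and cannot if $\lambda<1$. The smallest estimation error attainable with probability tending to one is asymptotically $1/(2\sqrt d)$. This value is also exact at every fixed $d\ge1$ when the expected degrees are equal. Thus the Kesten--Stigum constant of the two-block model remains the limit of inference for models with no block, rank or smoothness structure. The upper bounds hold for any fixed number of communities and have analogues for modularity. The estimator uses exhaustive search and is not computationally efficient.
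\end{abstract}

\section{Introduction}

A community detection algorithm returns a partition of any network, and the score of that partition mixes real structure with noise. Most significance tests deal with this by comparing the network with a particular null model (e.g., Bickel and Sarkar, 2016). A rejection then shows that the null model is wrong, but it does not say how much community structure is present. Yanchenko and Sengupta (2021) proposed to ask the latter question directly. They defined a parameter $\tilde\gamma(P)$ for every matrix $P$ of edge probabilities, the maximal expected edge density difference (\textsf{E2D2}), and tested whether it exceeds a baseline $\gamma_0$. Their test substitutes the adjacency matrix for $P$. For a fixed number of communities, their guarantee needs average degree $d\gg\sqrt n$ on $n$ nodes, and they left a more precise test as an open problem.

The order of the best possible error can be read from earlier work. The adjacency matrix is rate-optimal for estimating $P$ in cut distance (Klopp and Verzelen, 2019), and cut-norm bounds of this kind give plug-in error $O(d^{-1/2})$. McDiarmid and Skerman (2021) prove related bounds for modularity under edge sampling. On the scale $d^{-1/2}$, however, the plug-in statistic overfits. On an Erd\H{o}s--R\'enyi (ER) graph of large constant degree, the parameter is zero while the best bisection has score about $1.526/\sqrt d$ (Dembo, Montanari and Sen, 2017). This is also the scale on which communities become detectable, so the constant matters.

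Sharp constants are known under structural assumptions. The symmetric two-block model can be consistently distinguished from the ER model above the Kesten--Stigum threshold $\tilde\gamma=1/\sqrt d$, and not below it (Mossel, Neeman and Sly, 2015; Banerjee, 2018). Non-backtracking spectra recover the eigenvalues of $P$ above the corresponding threshold when $P$ has low rank and delocalized eigenvectors (Bordenave, Lelarge and Massouli\'e, 2018; Stephan and Massouli\'e, 2022). The closest work is that of Abbe, Li and Sly (2023). They estimate the part of a fixed bounded graphon lying above the threshold, assuming equal expected degrees and simple outlying eigenvalues. These results do not settle the baseline-value problem. Its null and alternative both contain matrices with hubs, small dense groups and a diverging number of large eigenvalues, and the parameter is not a function of the spectrum.

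This work solves the problem for two equal communities in sparse networks. We assume that $\max_{ij}P_{ij}\to0$ and $d\to\infty$, and place no other condition on $P$. We show that the sharp separation for the baseline-value test is
\[
\sqrt{(1-\gamma_0)/d}
\]
for every fixed $\gamma_0\in[0,1)$, and that the sharp estimation error is $1/(2\sqrt d)$. For equal expected degrees, the latter holds at every fixed $d\ge1$. The two-block model already forces this estimation error, so giving up the model costs nothing in the worst case. The main contribution is the upper bound, which comes from a general method for estimating the expected edge counts between communities. The lower bound adapts the usual second moment argument.

Section 2 defines the parameter and states the estimation and testing results. Section 3 presents the general method, and Section 4 discusses what remains open. All proofs are in the Technical Proofs.

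\section{Model parameter and baseline-value test}

\subsection{Notation}

Let $P$ be a symmetric $n\times n$ matrix with zero diagonal. We observe the symmetric adjacency matrix $A$, whose entries $A_{ij}\sim\mathsf{Bernoulli}(P_{ij})$, $i<j$, are independent. The expected degrees are $d_i=\sum_jP_{ij}$, their average is $d$, and $\hat d$ is the observed average degree.

Fix $K\ge2$. Let $\cX_n$ be the set of $n\times K$ matrices $X$ whose rows $X_i$ are probability vectors. An \emph{assignment} is a $Z\in\cX_n$ with entries in $\{0,1\}$. Its column sums $n_1,\dots,n_K$ are the community sizes. Put
\[
Q(X)=X^TPX .
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the sum of absolute entries, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Procedures may be randomized. All limits are as $n\to\infty$ and are uniform over the matrices allowed by the assumptions.

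\subsection{\textsf{E2D2} parameter and estimator}

Let $\phi(Z)=\tr Q(Z)/(nd)$ be the share of expected edges inside communities, and let $r(Z)=\sum_k\binom{n_k}2/\binom n2$ be the share of node pairs inside communities. Write $\bar p_{\rm in}$, $\bar p_{\rm out}$ and $\bar p$ for the averages of $P_{ij}$ within communities, between communities and overall. The parameter of Yanchenko and Sengupta (2021) is
\begin{equation}\label{eq:gamma}
\gamma(Z,P)=\frac{\bar p_{\rm in}-\bar p_{\rm out}}{K\bar p}
=\frac{\phi(Z)-r(Z)}{Kr(Z)\{1-r(Z)\}},\qquad
\tilde\gamma(P)=\max_Z\gamma(Z,P),
\end{equation}
where the maximum is over a family of candidate assignments. We use the following assumptions.

\medskip\noindent
{\it A1. $K$ is fixed and divides $n$, and the candidates are the assignments with equal community sizes.}\\
{\it A2. $\max_{ij}P_{ij}\le\delta_n$ for a given sequence $\delta_n\to0$.}\\
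{\it A3. $d\ge\omega_n$ for a given sequence $\omega_n\to\infty$.}\\
{\it A3$'$. All expected degrees equal a given $d\ge1$, which may be fixed or depend on $n$.}

\medskip\noindent
A3 and A3$'$ are alternatives. The sequences $\delta_n$ and $\omega_n$ may change arbitrarily slowly. Under A3 the value of $d$ is unknown, and the degrees may be arbitrarily uneven.

\begin{theorem}\label{thm:est}
Under A1, A2 and A3 there is a statistic $\hat\gamma$ such that
\[
-o_p(d^{-1/2})\ \le\ \tilde\gamma(P)-\hat\gamma\ \le\ \sqrt{\frac{\{1-\tilde\gamma(P)\}_+}{d}}+o_p(d^{-1/2}).
\]
Under A1, A2 and A3$'$ the same holds with the square root replaced by $1/\sqrt d$. In that case the candidates may also be all assignments whose size vector lies in any prescribed nonempty set on which $r(Z)$ is bounded away from $1$.
\end{theorem}

Thus $\hat\gamma$ does not overfit on the scale $d^{-1/2}$, and it misses at most $1/\sqrt d$ of the true structure. The statistic is defined in Section 3.1.

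\subsection{Baseline-value test}

Fix $\gamma_0\in[0,1)$ and $\lambda>0$, and consider
\begin{equation}\label{eq:test}
H_0:\tilde\gamma(P)\le\gamma_0\qquad\text{vs.}\qquad
H_1:\tilde\gamma(P)\ge\gamma_0+\lambda\sqrt{(1-\gamma_0)/d}.
\end{equation}
The size of a test is its largest rejection probability under $H_0$. Its power is its smallest rejection probability under $H_1$.

\begin{theorem}\label{thm:test}
Assume A1 and A2. Assume either A3, or A3$'$ with $\gamma_0=0$.
\begin{enumerate}
\item[(i)] If $\lambda>1$, the test that rejects when
\[
\hat\gamma>\gamma_0+\frac{\lambda-1}{2}\sqrt{(1-\gamma_0)/\hat d}
\]
has size tending to $0$ and power tending to $1$.
\item[(ii)] Let $K=2$ and $\lambda<1$. Restrict both hypotheses to matrices with a known average degree $d=o(n\delta_n)$. Then every test with size tending to $0$ has power tending to $0$.
\end{enumerate}
\end{theorem}

A2 forces $d\le n\delta_n$, so the condition in (ii) only asks for some room below this cap. For $\gamma_0>0$, the hard null in the proof puts a fraction of about $\gamma_0$ of the edges in a small core. The other nodes form an ER graph of degree about $(1-\gamma_0)d$, in which further structure can be hidden.

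\begin{corollary}\label{cor:half}
Let $K=2$. Assume A1, A2 and either A3 or A3$'$, and restrict to a given average degree $d=o(n\delta_n)$. For every $\eps>0$, the estimator $\hat\gamma+1/(2\hat d^{1/2})$ is within $(1/2+\eps)/\sqrt d$ of $\tilde\gamma(P)$ with probability tending to one uniformly. No estimator has this property with $1/2-\eps$ in place of $1/2+\eps$.
\end{corollary}

Some condition like A2 is necessary. A realized ER graph is itself a probability matrix with entries in $\{0,1\}$, and sampling from it returns the same graph. By Dembo, Montanari and Sen (2017, Theorem 1.2), its parameter for $K=2$ is about $1.526/\sqrt d$ when $d$ grows slowly enough. Hence Theorem \ref{thm:test}(i) is false if A2 is dropped.

\section{Estimating block edge counts}

\subsection{Block-count estimator}

The matrix $Q(Z)$ records the expected edge counts within and between communities. The next result describes which of these matrices are attainable, up to an explicit error. Communities may now have any sizes, including zero.

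\begin{theorem}\label{thm:block}
Fix $K$, and assume A2 and either A3 or A3$'$. There are $\eps_n\to0$ and a procedure mapping $A$ to a finite set $\cS$ of pairs $(Z,\hat Q)$, each an assignment and a $K\times K$ matrix, with the following property. For every nonrandom assignment $Z^\circ$, with probability at least $1-\eps_n$:
\begin{enumerate}
\item[(a)] For every $(Z,\hat Q)\in\cS$, some assignment $Z'$ with the same community sizes as $Z$ satisfies $|Q(Z')-\hat Q|\le\eps_nn\sqrt d$.
\item[(b)] $\cS$ contains a pair $(Z^\circ,\hat Q)$ for which $E=Q(Z^\circ)-\hat Q$ satisfies
\[
|E\one|\le\eps_nn\sqrt d,\qquad \|E\|_*\le\{\beta(Z^\circ)+\eps_n\}\,n\sqrt d .
\]
\end{enumerate}
Here $\beta(Z)=\sqrt{(1-1/K)\{1-\phi(Z)\}}$ under A3, and $\beta(Z)=1-\sum_k(n_k/n)^2$ under A3$'$.
\end{theorem}

We define $\hat\gamma$ by replacing $\phi(Z)$ in \eqref{eq:gamma} with $\tr\hat Q/(n\hat d)$ and maximizing over the pairs in $\cS$ for which $Z$ is a candidate. If there is no such pair, or if $\hat d=0$, we set $\hat\gamma=0$. The procedure establishes that the assignment $Z'$ in (a) exists, but does not find it.

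The same set $\cS$ serves for other criteria. Let
\[
q_K(P)=\max_Z\left\{\frac{\tr Q(Z)}{nd}-\frac{|Q(Z)\one|^2}{(nd)^2}\right\}
\]
be the population modularity (Newman and Girvan, 2004) over partitions into at most $K$ communities of any sizes.

\begin{corollary}\label{cor:mod}
Under the assumptions of Theorem \ref{thm:block}, there is a statistic $\hat q$ with
\[
-o_p(d^{-1/2})\le q_K(P)-\hat q\le(1-1/K)/\sqrt d+o_p(d^{-1/2}).
\]
For $K=2$, even $n$ and $d=o(n\delta_n)$, the constant $1-1/K=1/2$ cannot be reduced.
\end{corollary}

\subsection{Algorithm}

A pilot estimate $\hat P$ leaves an unknown residual $\Delta\approx(P-\hat P)/\sqrt d$. We approximate $Z^\circ$ by a fractional assignment $X$ for which $X^T\Delta X$ can be estimated, and for which $Z^\circ-X$ lies nearly in the span of the eigenvectors of $\Delta$ with eigenvalues in $[-1,1]$. Uneven degrees require a reweighting of this description. The steps are outlined here and specified in the proof of Proposition \ref{prop:core}.

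\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Split the node pairs at random into one large fold and several small folds. Fit $\hat P$ on a small fold.
\item Enumerate all sparse seed vectors. Propagate each along self-avoiding walks in the large fold, and collect the results in a list $\cV$.
\item Enumerate all fractional assignments $X$ reached by a bounded number of projected steps, in directions that include $\Delta X$ and $\Delta v$ for $v\in\cV$. These $X$ are unobserved, so compute a noisy proxy for each from fresh folds.
\item Estimate $X^T(P-\hat P)X$ on a last fold. Add this correction to $Z^T\hat PZ$ for every assignment $Z$ compatible with the proxy.
\end{enumerate}

Two facts make this work. First, above the Kesten--Stigum threshold the output of step 2 has a norm bound that does not depend on the density of the seeds. The list can therefore have size $e^{c'n}$ with $c'$ as small as we like. Second, steps 3 and 4 fail with probability $e^{-cn}$, where $c$ does not depend on that density either. So every guess can be validated simultaneously.

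Several ingredients are borrowed. Exhaustive sampling is from Arora, Karger and Karpinski (1999), and the propagation of side information was studied by Mossel and Xu (2016). Self-avoiding walks were used by Massouli\'e (2014) and Hopkins and Steurer (2017). The projected steps follow the regularity arguments of Frieze and Kannan (1999) and Trevisan, Tulsiani and Vadhan (2009). Abbe, Li and Sly (2023) use held-out edges to deconvolve eigenvector estimates. The norm used for the pilot follows Le, Levina and Vershynin (2017).

\subsection{Theory for the algorithm}

We first suppose that approximate degree bounds $b_i$ of comparable size are known. Theorem \ref{thm:block} then follows by splitting hubs into copies and rounding. The vector $m$ below keeps track of community sizes after the splitting.

\begin{proposition}\label{prop:core}
Fix $K$, $L\ge1$ and $\eps>0$, and let $\delta=\delta_n\to0$. Suppose we are given $D\ge1$, $b_1,\dots,b_n\in[D/L,D]$ and $m\in\mathbb R^n$, and that
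\begin{equation}\label{eq:cond}
\max_{ij}P_{ij}\le\delta,\qquad\sum_i(d_i-b_i)_+^2\le\delta nD .
\end{equation}
Algorithm 1 returns a finite set $\cS$ such that, for every nonrandom assignment $Z^\circ$, with probability at least $1-\eps-o(1)$:
\begin{enumerate}
\item[(a)] Every $(Z,\hat Q)\in\cS$ has a \emph{witness}, meaning an $X\in\cX_n$ with $X^Tm=Z^Tm$ and $|Q(X)-\hat Q|\le\eps n\sqrt D$.
\item[(b)] $\cS$ contains a pair $(Z^\circ,\hat Q)$ with a witness $X$ such that $E=Q(Z^\circ)-\hat Q$ satisfies
\[
|E\one|\le\eps n\sqrt D,\qquad\|E\|_*\le\sum_i\sqrt{b_i}\,(1-|X_i|^2)+\eps n\sqrt D .
\]
\end{enumerate}
\end{proposition}

\section{Discussion}

For two equal communities, vanishing edge probabilities and growing average degree, Theorem \ref{thm:test} gives the exact resolution of the baseline-value test. It also separates two constants. The value $1.526/\sqrt d$ measures how much the best bisection overfits an ER graph, while $1/\sqrt d$ is the most structure that such a network can hide.

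Several questions remain. We prove sharpness only for $K=2$, and a smaller constant should be expected for large $K$. At bounded degree the exact constant is proved only for equal expected degrees, and the exact testing threshold only for $\gamma_0=0$. With uneven degrees, our \textsf{E2D2} results require equal community sizes. Finally, the procedure uses exhaustive search and we give no rate for $\eps_n$. It establishes what is statistically possible, and a practical method with comparable accuracy would need further ideas.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., Li, S. and Sly, A. (2023). Learning sparse graphons and the generalized Kesten--Stigum threshold. \emph{Ann. Statist.} 51. arXiv:2006.07695.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} 58.

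Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.} 23.

Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. \emph{J. R. Stat. Soc. B} 78.

Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45. arXiv:1503.03923.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proc. FOCS}.

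Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields} 174. arXiv:1703.05101.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51. arXiv:1506.00669.

Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{Proc. STOC}.

McDiarmid, C. and Skerman, F. (2021). Modularity and edge sampling. arXiv:2112.13190.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.

Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. \emph{Proc. ITCS}.

Newman, M. E. J. and Girvan, M. (2004). Finding and evaluating community structure in networks. \emph{Phys. Rev. E} 69.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

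Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. \emph{Ann. Statist.} 2.

Stephan, L. and Massouli\'e, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. \emph{Math. Stat. Learn.} 5. arXiv:2004.07408.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{Proc. CCC}.

Yanchenko, E. and Sengupta, S. (2021). A generalized hypothesis test for community structure in networks. arXiv:2107.06093.
\par}

\section*{Technical Proofs}

Let $\|M\|_{\infty\to2}=\max_{y\in[-1,1]^n}|My|$. We repeatedly use
\[
|M^Tv|_1\le\|M\|_{\infty\to2}|v|,\qquad |X-X'|^2\le|X-X'|_1\quad(X,X'\in\cX_n).
\]
For a vector $y$, the vector $y^2$ is its entrywise square.

\subsection*{Auxiliary lemmas}

\begin{lemma}\label{lem:norm}
Let $G$ be an $n\times n$ matrix with independent entries in $[0,1]$ and expected row sums $g_i$. There is an absolute constant $C$ such that, for all $t>0$,
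\[
\E\|G-\E G\|_{\infty\to2}^2\le C\Big\{nt+\sum_ig_i+\sum_i(g_i-t)_+^2\Big\}.
\]
\end{lemma}

\begin{proof}
By symmetrization it suffices to bound $\E\|G'\|^2_{\infty\to2}$, where $G'$ is $G$ with independent random signs on its entries. Let $R_i$ be the $i$th row sum of $G$. The rows with $R_i>2t$ contribute at most $4\sum_i(R_i-t)_+^2$, whose mean is at most $8\sum_i\{g_i+(g_i-t)_+^2\}$.

Given $G$ and $y\in\{\pm1\}^n$, the other coordinates of $G'y$ are independent and sub-Gaussian with variance proxy $2t$. Each therefore satisfies $\E\exp\{(G'y)_i^2/(8t)\}\le\sqrt2$. By Jensen's inequality, the expected maximum over $y$ of their sum of squares is at most $8t\log(2^n2^{n/2})$.
\end{proof}

The next lemma shows that proximity to a set defined by $o(n)$ exact linear constraints can be checked with few bounded linear tests.

\begin{lemma}\label{lem:transport}
Fix $\kappa\in(0,1)$ and let $U\subset\mathbb R^n$ be a subspace of dimension $o(n)$. There is a set $\cW\subset[0,1]^{n\times K}$ of size $e^{o(n)}$ with the following property. For all $X,Z\in\cX_n$ there is $X'\in\cX_n$ such that the columns of $X'-Z$ are orthogonal to $U$ and
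\[
|X'-X|_1\le2\max_{W\in\cW}\langle W,X-Z\rangle+2\kappa n .
\]
\end{lemma}

\begin{proof}
The point $X'=Z$ is feasible. By linear programming duality, the minimum of $\frac12|X'-X|_1$ over feasible $X'$ equals
\[
\sup_{a\in U^K}\ \min_{X'\in\cX_n}\Big\{\tfrac12|X'-X|_1+\langle a,X'-Z\rangle\Big\}.
\]
The rows of $X'-Z$ sum to zero, so we may replace $a_{ik}$ by $\tilde a_{ik}=a_{ik}-\min_la_{il}\ge0$. Put $W(a)_{ik}=\min(\tilde a_{ik},1)$. In each row of $X$, move the mass on labels with $\tilde a_{ik}>1$ to a label with $\tilde a_{ik}=0$. This choice bounds the inner minimum by
\[
\langle W(a),X\rangle-\langle\tilde a,Z\rangle\le\langle W(a),X-Z\rangle .
\]
Round the entries of $W(a)$ down to multiples of $\kappa$, at a cost of at most $\kappa n$, and let $\cW$ be the set of results. Each result is determined by which of the $O(n)$ inequalities $a_{ik}-a_{il}\ge j\kappa$, $1\le j\le1/\kappa$, hold. These are affine inequalities in $K\dim U=o(n)$ variables. By Sauer's lemma there are $e^{o(n)}$ patterns.
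\end{proof}

The third lemma is the source of the Kesten--Stigum constant. For a matrix $Y$, let $Y^{(0)}=I$. Let $Y^{(k)}_{ij}$ be the sum of $Y_{i_0i_1}\cdots Y_{i_{k-1}i_k}$ over distinct indices $i_0=i,i_1,\dots,i_k=j$.

\begin{lemma}\label{lem:amp}
Fix $L\ge1$, $a>\sigma\ge1$ and a continuous $h:\mathbb R\to[0,1]$ vanishing on $[-a,a]$. There is $C_1=C_1(L,a,\sigma)$ such that for all fixed $\Lambda\ge1$ and $\rho\in(0,1)$ there is a real polynomial $p(x)=\sum_kc_kx^k$ with the following property.

Let $Y$ be symmetric with zero diagonal and independent entries above the diagonal. Put $M=\E Y$ and $S_{ij}=\mathsf{Var}(Y_{ij})$. Suppose that, for some $w\in[L^{-1/2},1]^n$,
\[
\|M\|\le\Lambda,\qquad\max_j|Me_j|=o(1),\qquad\sum_iw_iS_{ij}\le\sigma^2w_j\quad\text{for all }j.
\]
Let $s$ be independent of $Y$, with independent coordinates, mean $z\in[-1,1]^n$ and variances at most $1/\rho$. Then $v=\sum_kc_kY^{(k)}s$ satisfies $\E|v|^2\le C_1n$ for large $n$, and
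\[
|Mv-h(M)z|\le\rho\sqrt n\quad\text{with probability }1-o(1).
\]
\end{lemma}

It is essential that $C_1$ depends on neither $\rho$ nor $\Lambda$.

\begin{proof}
\emph{The polynomial.} The union of the closed complex disc of radius $a$ and $[-\Lambda,\Lambda]$ is compact with connected complement. The function equal to $0$ on the disc and to $h(x)/x$ elsewhere is continuous on this set and holomorphic in its interior. By Mergelyan's theorem (Rudin, 1987, Theorem 20.5), some polynomial $p$ approximates it uniformly within $\rho/(2\Lambda)$. Averaging $p(x)$ with $\overline{p(\bar x)}$ makes the coefficients real. Cauchy's estimate gives $|c_k|\le\rho a^{-k}$.

Put $a'=(a+\sigma)/2$ and $p_l(x)=\sum_{k\ge l}c_kx^{k-l}$. If $|x|\le a'$, then $|p_l(x)|\le a^{-l}/(1-a'/a)$. If $x$ is real and $a'\le|x|\le\Lambda$, the identity $p_l(x)=x^{-l}p(x)-\sum_{k<l}c_kx^{k-l}$ gives $|p_l(x)|\le(2+l)(a')^{-l}$. Hence
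\begin{equation}\label{eq:tail}
\sum_{l\ge0}\sigma^l\big\{\|p_l(M)\|+|c_l|\rho^{-1/2}\big\}\le C(a,\sigma).
\end{equation}

\emph{The expansion.} Write $Y=M+\Xi$ and $s=z+\zeta$. Call a random vector negligible if its mean squared norm is $o(n)$. We claim that for each fixed $k$,
\begin{equation}\label{eq:expand}
Y^{(k)}s=\sum_{l=0}^k\Xi^{(l)}M^{k-l}z+\Xi^{(k)}\zeta+\text{a negligible vector}.
\end{equation}
We use color coding (Alon, Yuster and Zwick, 1995). Color the nodes independently and uniformly with $0,\dots,k$, and let $I_l$ be the coordinate projection on color $l$. The indicator that $i_0,\dots,i_k$ are distinct is $(k+1)^{k+1}$ times the probability that each $i_l$ has color $l$. So each term in the expansion of $Y^{(k)}s$ is a constant times an average, over colorings, of a vector
\[
I_0N_1I_1\cdots N_kI_ku,\qquad N_l\in\{M,\Xi\},\quad u\in\{z,\zeta\}.
\]
For a fixed coloring, the blocks $I_{l-1}\Xi I_l$ are independent and have independent centered entries. The column sums of $S$ are bounded. Thus, for $y$ independent of such a block,
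\begin{equation}\label{eq:block}
\E|I_{l-1}\Xi I_ly|^2=O(\E|y|^2),\qquad
\E|MI_{l-1}\Xi I_ly|^2=O\big(\max_j|Me_j|^2\,\E|y|^2\big).
\end{equation}
Also $\E|MI_k\zeta|^2=o(n)$. Reading a product from right to left, it is negligible whenever an $M$ stands immediately before a $\Xi$ or before $\zeta$. This is uniform in the coloring, so it holds for the average.

What remains is $\Xi^{(k)}\zeta$ and, for each $l$, the term with $l$ factors $\Xi$ followed by $k-l$ factors $M$, applied to $z$. The latter differs from $\Xi^{(l)}M^{k-l}z$ by the walks whose first repeated index is $i_b=i_c$ with $c<b$ and $b>l$. Fix $b,c$ and put $u=M^{k-b}z$. Color coding of the distinct indices $i_0,\dots,i_{b-1}$ writes the contribution of these walks as a constant times an average of vectors $I_0N_1\cdots N_cI_cy$, where
\[
y_j=u_j\,e_j^TI_cN_{c+1}\cdots N_{b-1}I_{b-1}Me_j .
\]
By \eqref{eq:block}, $\E y_j^2=O(u_j^2|Me_j|^2)$, so $y$ is negligible. It is independent of the first $c$ blocks, so the contribution is negligible too. This proves \eqref{eq:expand}.

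\emph{Conclusion.} Summing \eqref{eq:expand} shows that, up to a negligible vector,
\[
v=\sum_{l\ge0}\Xi^{(l)}\{p_l(M)z+c_l\zeta\}.
\]
Distinct self-avoiding walks from the same node have different edge sets, so their $\Xi$-products are uncorrelated. For $u$ independent of $\Xi$ this gives
\[
\E|\Xi^{(l)}u|^2\le\one^TS^l\,\E u^2\le\sqrt L\,w^TS^l\,\E u^2\le\sqrt L\,\sigma^{2l}\,\E|u|^2 .
\]
Minkowski's inequality and \eqref{eq:tail} now bound $\E|v|^2$. After multiplication by $M$, the term $c_0\zeta$ is negligible, and so is every term with $l\ge1$, by color coding and \eqref{eq:block}. Finally, $|Mp(M)z-h(M)z|\le\rho\sqrt n/2$.
\end{proof}

\begin{lemma}\label{lem:round}
If $X\in\cX_n$ has integer column sums, some assignment $Z'$ with the same column sums satisfies $|Q(Z')-Q(X)|\le C_K(\sum_id_i^2)^{1/2}$. Under A2 this is at most $C_K\delta_n^{1/2}n\sqrt d$.
\end{lemma}

\begin{proof}
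Put $V=\sum_id_i^2$ and let $n_k$ be the column sums. Draw the label of each node $i$ independently from $X_i$, obtaining $Z''$. Since $P$ has zero diagonal, $\E Q(Z'')=Q(X)$. Relabeling node $i$ changes each entry of $Q$ by at most $2d_i$, so the Efron--Stein inequality gives $\E|Q(Z'')-Q(X)|\le C_K\sqrt V$.

If community $k$ has an excess of $x_k>0$ nodes, then $n_k\ge1$. Move its $x_k$ nodes of lowest expected degree to communities that are too small. By Cauchy--Schwarz, their expected degrees sum to at most $x_k\{V/(n_k+x_k)\}^{1/2}$. The mean excess is at most $\sqrt{n_k}$, so the expected change in $Q$ is at most $C_K\sqrt V$. Some outcome therefore has the stated property. Under A2, $d_i\le\delta_nn$ and $V\le\delta_nn^2d$.
\end{proof}

\subsection*{Proposition \ref{prop:core}}

We may take $\eps<1/10$, and it suffices to prove the error bounds with an absolute multiple of $\eps$. We choose constants in the order $C_0,\kappa,T,\tau,\rho$, with $\rho\le\tau\le\kappa$, and let $n\to\infty$ last. The constant $C_0=C_0(\eps)\ge1$ comes from Step 1. Put
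\[
C_*=\sqrt L\,(K+C_0^2),\qquad\alpha=\kappa/C_*,\qquad T=\lceil C_*/\kappa^2\rceil .
\]
In Steps 5 and 6 the constants in $O(\cdot)$ depend only on $K,L,\eps$. We take $\kappa$ so small that each factor $O(\sqrt\kappa)$ there is at most $\eps$. Let $w_i=(b_i/D)^{1/2}$, write $w$ also for the diagonal matrix with these entries, and let $\langle X,X'\rangle_w=\tr(X^TwX')$, with norm $|\cdot|_w$.

\paragraph{Step 1: folds and pilot.}
Send each unordered pair independently to one fold. The \emph{main} fold has probability $1-3\eps$, and the \emph{pilot} and \emph{final} folds have probability $\eps$ each. For each $t=0,\dots,T$ there are also two \emph{directed} folds of level $t$. A pair enters a given directed fold with a given orientation with probability $\nu=\eps/\{4(T+1)\}$.

For a fold $f$, obtain $A^f$ and $P^f$ from $A$ and $P$ by zeroing the entries outside the fold and dividing by the inclusion probability. A directed fold keeps only the entry $(i,j)$ of a pair oriented from $i$ to $j$. Given the folds, $\E A^f=P^f$, and the rows of $A^f$ are independent if $f$ is directed.

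By \eqref{eq:cond}, $\sum_id_i\le2nD$. Let $\hat P$ minimize $\|A^{\rm pilot}-\hat P\|_{\infty\to2}$ over symmetric matrices with zero diagonal, entries in $[0,\delta]$ and total sum at most $2nD$. The matrix $P$ is feasible, so $\|\hat P-P\|_{\infty\to2}\le2\|A^{\rm pilot}-P\|_{\infty\to2}$. Define
\[
\Delta=(P^{\rm main}-\hat P)/\sqrt D .
\]
Apply Lemma \ref{lem:norm} to the two triangular parts of $\eps A^{\rm pilot}$, with $t=D$. This gives $\E\|A^{\rm pilot}-P\|_{\infty\to2}^2\le CnD/\eps^2$. Apply it also, with $t=D/\delta$, to the triangular parts of the transpose of $P/\delta$ restricted to a fold. This gives $\E\|(P^f-P)^T\|^2_{\infty\to2}=O(\delta nD)$. Hence, with probability at least $1-\eps/2-o(1)$,
\begin{equation}\label{eq:good}
\|\Delta\|_{\infty\to2}\le C_0\sqrt n,\qquad
\|(P^f-P)^T\|_{\infty\to2}\le\delta^{1/4}\sqrt{nD}\quad\text{for all }f .
\end{equation}
From now on we condition on the folds and the pilot edges, and assume \eqref{eq:good}. The entry bounds give $|\hat P|^2\le2\delta nD$ and $|\Delta|^2=O(\delta n)$.

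Let $U$ be spanned by $m$ and the eigenvectors of $\hat P$ whose eigenvalues exceed $\delta^{1/4}\sqrt D$ in absolute value. Its dimension is at most $1+2\sqrt\delta\,n$. Take $\cW$ from Lemma \ref{lem:transport}.

\paragraph{Step 2: the list.}
Put $\sigma=\sqrt{1+\eps}/(1-3\eps)$, $a=(1+\eps)\sigma$ and $\theta=(1+2\eps)\sigma$. Choose a continuous $h:\mathbb R\to[0,1]$ equal to $0$ for $|x|\le a$ and to $1$ for $|x|\ge\theta$. Take $C_1$ and $(c_k)$ from Lemma \ref{lem:amp} with $\Lambda=3C_0\sqrt{L/\rho}$. For a set $B$ of nodes, define
\[
\Gamma_B=\operatorname{diag}\{w_i^{-1/2}1(i\notin B)\},\qquad
Y_B=\Gamma_B(A^{\rm main}-\hat P)\Gamma_B/\sqrt D .
\]
Form the vectors $\Gamma_B\sum_kc_kY_B^{(k)}s$ for all $B$ of size at most $\rho n$ and all $s\in\{0,\pm1/\rho\}^n$ with at most $2\rho n$ nonzero entries. Let $\cV$ consist of those with squared norm at most $C_2n$, where $C_2=2KT\sqrt L\,C_1/\eps$. The constant $C_2$ does not depend on $\rho$. For small $\rho$ and an absolute $C$,
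\begin{equation}\label{eq:list}
\#\cV\le\exp\{C\rho\log(1/\rho)\,n\}.
\end{equation}

One choice of $B$ satisfies the hypotheses of Lemma \ref{lem:amp}. Grothendieck--Pietsch factorization (Le, Levina and Vershynin, 2017, Theorem 3.2) states that one can delete at most $xn$ columns of an $n\times n$ matrix $G$ and leave operator norm at most $2\|G\|_{\infty\to2}/\sqrt{xn}$. Apply it to $\Delta$ with $x=\rho/2$. Let $B^*$ contain the deleted indices, the $i$ with $|\Delta e_i|^2>\sqrt\delta$, and the $i$ with $d_i>(1+\eps)b_i$. The last two sets have size $o(n)$, so $B^*$ has size at most $\rho n$.

Write $\Gamma=\Gamma_{B^*}$ and $M=\E Y_{B^*}=\Gamma\Delta\Gamma$. Then $\|M\|\le3C_0\sqrt{L/\rho}$ and $\max_j|Me_j|=o(1)$. The variances of $Y_{B^*}$ vanish in the columns indexed by $B^*$, and for $j\notin B^*$,
\[
\sum_iw_iS_{ij}\le\frac{d_j}{(1-3\eps)^2Dw_j}\le\sigma^2w_j .
\]
Given $z\in[-1,1]^n$, let $s_i=\operatorname{sign}(z_i)/\rho$ with probability $\rho|z_i|$ and $s_i=0$ otherwise, independently. This $s$ has mean $z$, variances at most $1/\rho$, and at most $2\rho n$ nonzero entries with probability $1-o(1)$. Outside $B^*$ we have $w^{-1}\Delta\Gamma v=\Gamma Mv$. Lemma \ref{lem:amp} and Markov's inequality therefore give the following statement. For each fixed $z\in[-1,1]^n$, with probability at least $1-\eps/(2KT)-o(1)$, some $v\in\cV$ satisfies
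\begin{equation}\label{eq:hit}
\sum_{i\notin B^*}\big|\{w^{-1}\Delta v-\Gamma h(M)z\}_i\big|\le L^{1/4}\rho n .
\end{equation}

\paragraph{Step 3: proxies.}
A \emph{recipe of size} $\Lambda$ consists of vectors $v_1,\dots,v_q$, with $q\le\Lambda$ and $|v_j|^2\le\Lambda n$, and of $\Lambda$-Lipschitz maps $F_1,\dots,F_n$ from $\mathbb R^q$ to the probability simplex. Its \emph{value} is the $X\in\cX_n$ given by
\[
X_i=F_i\big((\Delta v_1)_i,\dots,(\Delta v_q)_i\big).
\]
The algorithm knows the recipe but not its value. An $n\times K$ matrix $\hat X$ is a $\tau$-\emph{proxy} for $X$ if
\[
|\Delta(\hat X-X)|_1\le\tau n,\qquad\max_{W\in\cW}|\langle W,\hat X-X\rangle|\le\tau n .
\]

\begin{lemma}\label{lem:proxy}
For all $\Lambda,\tau>0$ there are $H\ge1$ and $c>0$, depending only on $\Lambda,\tau,K,C_0,\nu$, such that the following holds for large $n$. Let $f,f'$ be the two folds of one level. Given a recipe of size $\Lambda$ independent of their edges, one can compute from it, $\hat P$, $A^f$ and $A^{f'}$ a matrix with entries in $[-H,H]$ that is a $\tau$-proxy with probability at least $1-e^{-cn}$.
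\end{lemma}

\begin{proof}
\emph{One exponential.} Fix $v$ with $|v|^2\le\Lambda'n$ and a large constant $R$. We construct complex variables $\xi_i$, each depending only on row $i$ of $A^f$ and $A^{f'}$ and bounded in terms of $R$ and $\nu$, such that
\begin{equation}\label{eq:char}
\sum_i\big|\E\xi_i-e^{\ii(\Delta v)_i}\big|^2\le C(1+\Lambda')n/R+o(n)
\end{equation}
with $C$ absolute. Put $y_j=D^{-1/2}v_j1(|v_j|\le R\sqrt D)$ and
\[
u=P^fy-\hat Pv/\sqrt D,\qquad s=P^fy^2,\qquad s'=P^{f'}y^2 .
\]
We have
\[
u-\Delta v=(P^f-P)y+P(y-v/\sqrt D)+(P-P^{\rm main})v/\sqrt D,
\]
and $|y^2|\le R|v|/\sqrt D$. Use \eqref{eq:good} for the differences between folds. For the terms involving $P$, use $d_j\le D+(d_j-b_j)_+$, Cauchy--Schwarz and \eqref{eq:cond}. This gives
\begin{equation}\label{eq:three}
|u-\Delta v|_1\le\Lambda'n/R+o(n),\qquad|s-s'|_1=o(n),\qquad|s'|_1\le\Lambda'n+o(n).
\end{equation}

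Define
\[
\chi_i=\exp\{-\ii(\hat Pv)_i/\sqrt D\}\prod_j(1+\ii A^f_{ij}y_j).
\]
By independence, $\E|\chi_i|^2\le e^{s_i/\nu}$. Since $\sum_j(P^f_{ij}y_j)^2\le\delta s_i/\nu$, we also have $\E\chi_i=e^{\ii u_i}+o(1)$ uniformly over rows with $s_i\le3R$. On these rows, setting $\chi_i$ to zero when its modulus exceeds $H_1=Re^{3R/\nu}$ changes its mean by at most $1/R$.

We suppress the other rows by an independent factor. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. The functions $e^{-\mu x}$ with $0<\mu\le\nu/R^2$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Laplace transform that vanishes on an interval, and so is zero. Choose a finite sum $\sum_la_le^{-\mu_lx}$ uniformly within $1/(RH_1)$ of $\psi$, and set
\[
\xi_i=\chi_i\,1(|\chi_i|\le H_1)\sum_la_l\prod_j(1-\mu_lA^{f'}_{ij}y_j^2).
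\]
Each product lies in $[0,1]$. Its mean is $e^{-\mu_ls_i'}+o(1)$ uniformly in $i$, because $\mu_lP^{f'}_{ij}y_j^2\le\delta$.

By \eqref{eq:three}, all but $o(n)$ rows have $|s_i-s_i'|\le R$. For such a row, either $s_i\le3R$ or $\psi(s_i')=0$. In both cases
\[
|\E\xi_i-\psi(s_i')e^{\ii u_i}|\le2/R+o(1).
\]
At most $\Lambda'n/R+o(n)$ rows have $\psi(s_i')\ne1$, and $|e^{\ii x}-e^{\ii x'}|^2\le2|x-x'|$. Together with \eqref{eq:three} and the boundedness of $\xi_i$, this proves \eqref{eq:char}.

\emph{A general recipe.} Since $|\Delta v_j|_1\le C_0\sqrt\Lambda\,n$, all but an arbitrarily small fraction of the points $((\Delta v_j)_i)_{j\le q}$ lie in a fixed large cube. Extend each $F_i$ from that cube periodically by reflection, and take a Fej\'er mean of high order. This gives trigonometric polynomials that approximate the $F_i$ uniformly on the cube, take values in the simplex everywhere, have coefficients bounded by $1$, and share one finite set of frequencies.

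Replace the exponential of frequency $(t_1,\dots,t_q)$ by the variable $\xi_i$ for $v=\sum_jt_jv_j$, and take real parts. Call the result $\hat X$. Its rows are independent and bounded by a constant $H$. Choosing first the cube, then the order, and then $R$, we obtain from \eqref{eq:char} that
\[
|\E\hat X-X|\le\frac{\tau\sqrt n}{2C_0\sqrt K}.
\]
So $\E\hat X$ is a $\tau/2$-proxy.

For a column $x$ of $\hat X$, the function $|\Delta(x-\E x)|_1$ is convex and $C_0\sqrt n$-Lipschitz in $x$. Its mean is at most $H\sqrt n\,|\Delta|=o(n)$. A convex $\ell$-Lipschitz function of independent variables in $[-H,H]$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(8H^2\ell^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). This gives the first proxy inequality with exponentially small failure probability. The second follows from Hoeffding's inequality and $\#\cW=e^{o(n)}$.
\end{proof}

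\paragraph{Step 4: the output.}
We build a tree of recipes of depth $T$. The root has the constant value $1/K$. For each recipe at level $t<T$, with value $X$, compute a $\tau$-proxy $\hat X$ from the folds of level $t$. Let $\Pi$ be row-wise Euclidean projection onto the simplex. The children have values $\Pi(X+\alpha G)$, where $G$ ranges over
\begin{equation}\label{eq:moves}
0,\quad\pm X,\quad-w^{-1}W\ \ (W\in\cW),\quad\pm w^{-1}\Delta\hat Xe_ke_l^T\ \ (k,l\le K),\quad w^{-1}\Delta V\ \ (V\in\cV^K).
\end{equation}
Each child is a known recipe: for the last two kinds, append the columns of $\hat X$ or $V$ to the parent's vectors. By induction, the sizes of all recipes are bounded by constants that do not depend on $\rho$.

For each recipe at level $T$, compute from the folds of level $T$ a $\tau$-proxy $\hat X$, bounded by $H$, and a $\tau/H$-proxy $\hat X'$. Put $F=\hat X^T(A^{\rm final}-\hat P)\hat X'$. Include in $\cS$ the pair
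\[
(Z,\ Z^T\hat PZ+F)\quad\text{for every assignment $Z$ with }\max_{W\in\cW}\langle W,\hat X-Z\rangle\le3\kappa n .
\]

Given the other folds, each entry of $F$ is a constant plus a sum of independent bounded variables with total variance $O(nD)$. By Bernstein's inequality and $D\ge1$, it is within $\tau n\sqrt D$ of its mean except with probability $e^{-cn}$. This $c$, like those from Lemma \ref{lem:proxy}, does not depend on $\rho$.

The recipes at level $t$ are independent of the edges in the folds of level $t$. Each level has at most $\{3+2K^2+\#\cW+(\#\cV)^K\}^T$ recipes. By \eqref{eq:list} we can choose $\rho$ so small that, with probability $1-o(1)$, all proxies are valid and all these Bernstein bounds hold.

On this event, every entry of
\[
\hat X^T\Delta\hat X'-X^T\Delta X=\hat X^T\Delta(\hat X'-X)+(\hat X-X)^T\Delta X
\]
is at most $2\tau n$ in absolute value. With \eqref{eq:good}, every recipe at level $T$ then satisfies
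\begin{equation}\label{eq:F}
|F-\sqrt D\,X^T\Delta X|\le4K\tau n\sqrt D .
\end{equation}

\paragraph{Step 5: proof of (a).}
Let $(Z,\hat Q)\in\cS$ come from a recipe with value $X$. Then $\langle W,X-Z\rangle\le4\kappa n$ for all $W\in\cW$. Lemma \ref{lem:transport} gives $X'\in\cX_n$ with $|X'-X|_1\le10\kappa n$ and with the columns of $X'-Z$ orthogonal to $U$. By the definition of $U$,
\[
X'^Tm=Z^Tm,\qquad X'^T\hat PX'=Z^T\hat PZ+o(n\sqrt D).
\]
By \eqref{eq:good}, $X'^T(P-\hat P)X'=\sqrt D\,X^T\Delta X+O(\sqrt\kappa)\,n\sqrt D$. Now \eqref{eq:F} shows that $X'$ is a witness.

\paragraph{Step 6: proof of (b).}
We first define an ideal sequence that does not depend on the remaining edges. At $X\in\cX_n$, the \emph{ideal directions} are
\[
\pm X,\qquad-w^{-1}W\ \ (W\in\cW),\qquad\pm w^{-1}\Delta Xe_ke_l^T,\qquad\Gamma h(M)w^{1/2}(Z^\circ-X).
\]
Each satisfies $|G|_w^2\le C_*n$. Start with $X_0^\circ\equiv1/K$. If some ideal direction at $X_t^\circ$ has $\langle Z^\circ-X_t^\circ,G\rangle_w>\kappa n$, put $X_{t+1}^\circ=\Pi(X_t^\circ+\alpha G)$. Otherwise put $X^\circ_{t+1}=X^\circ_t$.

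The projection is a contraction on each row and fixes $Z^\circ$. So each step of the first kind lowers $|Z^\circ-X_t^\circ|_w^2$ by at least $2\alpha\kappa n-\alpha^2C_*n=\kappa^2n/C_*$. This quantity starts below $n$, so there are fewer than $T$ such steps. Write $X^\circ=X_T^\circ$, $R=Z^\circ-X^\circ$ and $\tilde R=w^{1/2}R$. Then all of
\begin{equation}\label{eq:stop}
|\langle R,X^\circ\rangle_w|,\qquad\max_{W\in\cW}\langle W,X^\circ-Z^\circ\rangle,\qquad\max_{k,l}|(R^T\Delta X^\circ)_{kl}|,\qquad\tr\{\tilde R^Th(M)\tilde R\}
\end{equation}
are at most $\kappa n$. For the last one we used $h(0)=0$, which makes the rows of $h(M)$ in $B^*$ vanish.

With probability at least $1-\eps/2-o(1)$, statement \eqref{eq:hit} holds for all $KT$ columns of the matrices $w^{1/2}(Z^\circ-X_t^\circ)$, $t<T$. Follow the path in the tree that uses, at each level, the move in \eqref{eq:moves} corresponding to the ideal move. For a move of the last kind, take the columns of $V$ from \eqref{eq:hit}. Let $X_t$ be the values along this path and put $\epsilon_t=|X_t-X_t^\circ|_1/n\le2$.

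We have $|\Delta(\hat X_t-X_t^\circ)|_1\le\tau n+C_0\sqrt{K\epsilon_t}\,n$. For a move of the last kind, \eqref{eq:hit} controls the rows outside $B^*$, and the rows in $B^*$ contribute at most $2\rho$ to $\epsilon_{t+1}$. Since $\rho\le\tau$,
\[
\epsilon_0=0,\qquad\epsilon_{t+1}=O(\sqrt{\epsilon_t}+\tau).
\]
We choose $\tau$ so small that this forces $\epsilon_T\le\kappa$. The choice does not depend on $\rho$.

By the second bound in \eqref{eq:stop}, the last recipe on the path contributes a pair $(Z^\circ,\hat Q)$ to $\cS$. By \eqref{eq:good}, \eqref{eq:F} and the third bound in \eqref{eq:stop},
\[
E/\sqrt D=Z^{\circ T}\Delta Z^\circ-X^{\circ T}\Delta X^\circ+O(\sqrt\kappa)\,n=R^T\Delta R+O(\sqrt\kappa)\,n .
\]
Since $R\one=0$, this bounds $|E\one|$.

The matrix $\Gamma\tilde R$ is $R$ with its rows in $B^*$ set to zero. By \eqref{eq:good}, it follows that $R^T\Delta R=\tilde R^TM\tilde R+O(\sqrt\rho)\,n$ and $|M\tilde R|=O(\sqrt n)$. Now split
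\[
\tilde R^TM\tilde R=\tilde R^TM\{I-h(M)\}\tilde R+(M\tilde R)^Th(M)\tilde R .
\]
The last bound in \eqref{eq:stop} and $h^2\le h$ give $|h(M)\tilde R|^2\le\kappa n$, so the second term is $O(\sqrt\kappa)\,n$. Since $\|M\{I-h(M)\}\|\le\theta$, the first term has nuclear norm at most $\theta|\tilde R|^2$. Finally, $|Z_i^\circ|=1$ gives
\[
|\tilde R|^2=\sum_iw_i(1-|X_i^\circ|^2)-2\langle R,X^\circ\rangle_w ,
\]
where $X_i^\circ$ now denotes the $i$th row of $X^\circ$. The witness $X'$ from Step 5 has $|X'-X^\circ|_1\le11\kappa n$, so $|\tilde R|^2=\sum_iw_i(1-|X_i'|^2)+O(\kappa n)$. Since $\sqrt D\,w_i=\sqrt{b_i}$ and $\theta-1$ is at most an absolute multiple of $\eps$, part (b) follows. \qed

\subsection*{Theorem \ref{thm:block}}

It suffices to obtain the conclusions for large $n$ with any fixed positive number in place of $\eps_n$. All bounds are uniform, so that number can then be sent to zero slowly.

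Under A3$'$, apply Proposition \ref{prop:core} with $b_i=D=d$ and $m=\one$. Lemma \ref{lem:round} turns each witness into an assignment, which gives (a). A witness for $Z^\circ$ has column sums $n_k$, so Jensen's inequality gives $\sum_i(1-|X_i|^2)\le n\{1-\sum_k(n_k/n)^2\}$. This proves (b).

Now assume A3 and fix a small $\eta>0$.

\paragraph{Splitting the hubs.}
Reserve each pair independently with probability $\eta$. Let $g_i$ be $1/\eta$ times the number of reserved edges at node $i$, and let $\bar g$ be the average of the $g_i$. Then $\bar g/d\to1$ in probability. Put
\[
t_i=(1+\eta)g_i+\eta\bar g,\qquad D=\bar g/\eta,\qquad k_i=\lceil t_i/D\rceil .
\]
Replace node $i$ by $k_i$ copies. Give each copy $a$ the values $b_a=t_i/k_i\in[\eta^2D,D]$ and $m_a=1/k_i$. The total number of copies satisfies $n\le n'\le(1+2\eta)n$.

Transfer each unreserved pair $\{i,j\}$, with its observation $A_{ij}$, to an independent uniformly chosen pair of copies of $i$ and $j$. Conditionally on the reserved data and these choices, the new graph has independent edges. Its probability matrix $\tilde P$ has entries at most $\delta_n$. Let $\tilde d_a$ be its row sums.

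We check \eqref{eq:cond}. Given the reserved data, the row sum of a copy of $i$ has mean at most $d_i/k_i$, and the variances of all row sums add up to at most $|P|^2\le\delta_nnd$. By Chernoff's bound, for some $c=c(\eta)>0$,
\[
\E(d_i-t_i)_+^2\le d_i^2\,\mathsf P\{g_i<d_i/(1+\eta)\}\le d_i^2e^{-cd_i}=O(1).
\]
Hence $\sum_a(\tilde d_a-b_a)_+^2=O_p(\delta_nnd+n)$. So \eqref{eq:cond} holds for $\tilde P$, with $\delta=(\delta_n+1/\omega_n)^{1/2}$, with probability tending to one.

For $X\in\cX_{n'}$, let $\bar X\in\cX_n$ average the rows over the copies of each node. Then
\begin{equation}\label{eq:copy}
\sup_{X\in\cX_{n'}}|X^T\tilde PX-(1-\eta)Q(\bar X)|=O_p(\delta_n^{1/2}n\sqrt d).
\end{equation}
To see this, treat the reservation and the transfer in turn. At fixed sign vectors, each makes the bilinear form deviate from its conditional mean by a sum of independent centered terms bounded by $4P_{ij}$. Hoeffding's inequality and a union bound over at most $4^{2n}$ pairs of sign vectors give a maximal deviation $O_p(\sqrt n\,|P|)$. By bilinearity this covers all vectors with entries in $[-1,1]$.

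\paragraph{Applying the proposition.}
Run Algorithm 1 on the new graph with $L=\eta^{-2}$ and $\eps=\eta^{3/2}$, so that $\eps n'\sqrt D\le2\eta n\sqrt d$ with probability tending to one. Keep the pairs $(\tilde Z,\hat Q)$ in which $\tilde Z$ is constant on the copies of each node. For each, return $(Z,\hat Q/(1-\eta))$, where $Z$ is the induced assignment.

If $X$ is a witness, then $X^Tm=\tilde Z^Tm$ says that $\bar X$ has the column sums of $Z$. So (a) follows from \eqref{eq:copy} and Lemma \ref{lem:round}.

For (b), apply Proposition \ref{prop:core}(b) to the lift $\tilde Z^\circ$ of $Z^\circ$. The bound on $|E\one|$ follows from \eqref{eq:copy}. Let $X$ be the witness and put $u_a=1-|X_a|^2\in[0,1-1/K]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big(\sum_a\sqrt{b_a}\,u_a\Big)^2\le(1-1/K)\,n'\Big\{\sum_a\tilde d_au_a+\sum_a(b_a-\tilde d_a)_+\Big\}.
\end{equation}
We have $\sum_ab_a=(1+2\eta)n\bar g$, $\sum_a\tilde d_a=(1-\eta)nd+o_p(nd)$ and $\sum_a(\tilde d_a-b_a)_+=o_p(nd)$. So the second sum in braces is $3\eta nd+o_p(nd)$.

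For the first sum, use $\tr X^T\tilde PX\le\sum_a\tilde d_a|X_a|^2$. By the proposition, $X^T\tilde PX$ and $\tilde Z^{\circ T}\tilde P\tilde Z^\circ$ differ by $O(n'\sqrt D)=o_p(nd)$. With \eqref{eq:copy} this gives
\[
\sum_a\tilde d_au_a\le\sum_a\tilde d_a-\tr X^T\tilde PX=(1-\eta)nd\{1-\phi(Z^\circ)\}+o_p(nd).
\]
Substituting in \eqref{eq:cs} shows that $\|E\|_*\le\{\beta(Z^\circ)+C\sqrt\eta\}n\sqrt d$ with probability at least $1-\eta-o(1)$, where $C$ is absolute. Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection*{Theorem \ref{thm:est}}

We have $\hat d/d=1+O_p\{(nd)^{-1/2}\}$. So replacing $\hat d$ by $d$ changes $\hat\gamma$ by $o_p(d^{-1/2})$. The denominator in \eqref{eq:gamma} depends only on the community sizes and is bounded away from zero. Theorem \ref{thm:block}(a) therefore gives $\hat\gamma\le\tilde\gamma(P)+o_p(d^{-1/2})$.

Let $Z^\circ$ attain $\tilde\gamma(P)$ and put $r=r(Z^\circ)$. Part (b) and $|\tr E|\le\|E\|_*$ give
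\[
\tilde\gamma(P)-\hat\gamma\le\frac{\beta(Z^\circ)}{Kr(1-r)\sqrt d}+o_p(d^{-1/2}).
\]
Under A1, $r=1/K+O(1/n)$ and $1-\phi(Z^\circ)=(1-1/K)\{1-\tilde\gamma(P)\}+O(1/n)$. This proves the bound under A3. Under A3$'$, any community sizes give $\beta(Z^\circ)\le1-r$ and $Kr\ge1-O(1/n)$, which proves the remaining claims. \qed

\subsection*{Theorem \ref{thm:test}}

(i) By Theorem \ref{thm:est}, $\hat\gamma\le\gamma_0+o_p(d^{-1/2})$ under $H_0$. Under $H_1$ we have $\{1-\tilde\gamma(P)\}_+\le1-\gamma_0$, and so $\hat\gamma\ge\gamma_0+(\lambda-1)\sqrt{(1-\gamma_0)/d}-o_p(d^{-1/2})$.

\medskip\noindent
(ii) \emph{The null.} If $\gamma_0=0$, let $P^0$ be the ER matrix with $p=d/(n-1)$, and put $s=0$. Every candidate then has $\gamma=0$.

If $\gamma_0>0$, fix a core of $s=\lceil(nd/\delta_n)^{1/2}\rceil+1=o(n)$ nodes. Spread a fraction $t$ of the total mass $nd$ evenly over pairs inside the core, and the rest evenly over pairs with both nodes outside it. For large $n$ all entries are at most $\delta_n$. Every bisection keeps a share $1/2+o(1)$ of the outer mass within communities, and some bisection keeps all the core mass. So $\tilde\gamma=t+o(1)$ uniformly in $t\in[0,1]$. By continuity, some $t=\gamma_0+o(1)$ gives $\tilde\gamma=\gamma_0$ exactly. Call this matrix $P^0$, and let $p$ be its outer edge probability.

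In both cases $np\sim(1-\gamma_0)d$. Take a bisection attaining $\tilde\gamma(P^0)$, and choose $n/2-s$ outer nodes from each side. Let $J$ be the set of these $\ell=n-2s$ nodes. By symmetry, any balanced relabeling of $J$ also attains $\tilde\gamma(P^0)$.

\emph{The alternatives.} Fix $\lambda<\lambda'<1$ and put $\mu=\lambda'\{p(1-p)/\ell\}^{1/2}$. For $x\in\{\pm1\}^J$ with zero sum, let $P^x$ agree with $P^0$ except that
\[
P^x_{ij}=p+\mu\Big(x_ix_j+\frac1{\ell-1}\Big),\qquad i\ne j\in J .
\]
Every expected degree is unchanged. For large $n$ we have $p\ell\ge1$, so $\mu\le p$ and the new entries lie in $[0,3p]\subset[0,\delta_n]$. At the bisection that labels $J$ by $x$, the trace of $Q$ increases by $\{1+o(1)\}\mu n^2/2$. By \eqref{eq:gamma},
\[
\tilde\gamma(P^x)\ge\gamma_0+\{1+o(1)\}\mu n/d=\gamma_0+\{\lambda'+o(1)\}\sqrt{(1-\gamma_0)/d}.
\]
So $P^x$ lies in $H_1$ for large $n$.

\emph{The second moment.} Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the $P^x$ with respect to $P^0$. For independent uniform $x,x'$,
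\[
\E_0\mathcal L^2=\E\prod_{i<j}\Big\{1+\frac{\lambda'^2}{\ell}\Big(x_ix_j+\frac1{\ell-1}\Big)\Big(x_i'x_j'+\frac1{\ell-1}\Big)\Big\}
\le\E\exp\Big\{\frac{\lambda'^2\langle x,x'\rangle^2}{2\ell}\Big\}.
\]
Here we used $1+y\le e^y$ and the fact that the products of the two brackets sum to $\langle x,x'\rangle^2/2-\ell^2/\{2(\ell-1)\}$.

The variable $\langle x,x'\rangle/2$ is a sum of $\ell/2$ draws without replacement from $\ell$ balanced signs. Serfling's (1974) inequality gives
\[
\mathsf P(|\langle x,x'\rangle|\ge y)\le2\exp\{-y^2/(2\ell+4)\}.
\]
Since $\lambda'<1$, it follows that $\E_0\mathcal L^2=O(1)$. By Cauchy--Schwarz, a test that rejects with probability $o(1)$ under $P^0$ also does so under the mixture, and hence under some $P^x$. \qed

\subsection*{Corollaries \ref{cor:half} and \ref{cor:mod}}

The upper bound in Corollary \ref{cor:half} is immediate from Theorem \ref{thm:est}. For $0<\eps<1/2$, an estimator with error at most $(1/2-\eps)/\sqrt d$ would give a consistent test of \eqref{eq:test} with $\gamma_0=0$ and $\lambda=1-\eps$. This contradicts Theorem \ref{thm:test}(ii).

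For Corollary \ref{cor:mod}, let $\hat q$ be the maximum over $\cS$ of $\tr\hat Q/(n\hat d)-|\hat Q\one|^2/(n\hat d)^2$. Theorem \ref{thm:block}(a) gives $\hat q\le q_K(P)+o_p(d^{-1/2})$. Apply (b) to a maximizer $Z^\circ$. The bound on $E\one$ shows that the quadratic term changes by $o_p(d^{-1/2})$, so
\[
q_K(P)-\hat q\le\beta(Z^\circ)/\sqrt d+o_p(d^{-1/2}).
\]
The one-community partition has modularity zero. Hence $\phi(Z^\circ)\ge|Q(Z^\circ)\one|^2/(nd)^2\ge1/K$, and $\beta(Z^\circ)\le1-1/K$ under either A3 or A3$'$.

For sharpness, take $P^0$ and $P^x$ from the previous proof with $\gamma_0=0$. They satisfy $q_2(P^0)=0$ and $q_2(P^x)\ge\{\lambda'+o(1)\}/(2\sqrt d)$. A constant smaller than $1/2$ would separate them consistently for $\lambda'$ close to $1$, which the second moment bound rules out. \qed

\end{document}
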